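\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\proof}{\noindent{\bf Proof:\ \ }}
\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\tile}[4]{\mbox{\fbox{\scriptsize\setlength{\arraycolsep}{2.5pt}%
$\begin{array}{ccc} & #1 & \\ #4 & & #2 \\ & #3 & \end{array}$}}}
\newcommand{\vt}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof that TETRAVEX is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A {\sc Tetravex} puzzle is a list of $n^2$ square tiles, not necessarily
distinct, with a number on each side. The player must arrange them on an
$n$ by $n$ board, using each tile once and rotating none, so that sides
which touch carry the same number. Sides on the border of the board are
unconstrained. Takenaga and Walsh \cite{TW06} showed that it is
NP-complete to decide whether such a tiling exists, by building a circuit
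out of assignment, clause, wire and junction components. We prove their
theorem with no such components. The top row of the board spells out a
Hamiltonian path, and the other rows just store the unused tiles.

Several related proofs are known. Demaine and Demaine \cite{DD07} reduce
{\sc 3-Partition} to edge matching, and Ebbesen, Fischer and Witt
\cite[Theorem~3.1]{EFW11} adapt this to unrotated tiles in two rows. The
latter is the simplest earlier route to the theorem that we know. It
forces some tiles to assemble into bars representing numbers in unary,
forces others to assemble into a frame with gaps for the bars, and needs a
further padding step to make the board square. Our reduction has no bars
and no frame, and goes straight to a square board. The closest
construction is that of Bosboom et al.\ \cite{BDD17} for a single row of
\emph{rotatable} tiles, from which we take the idea of writing a
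Hamiltonian path as alternating vertex and edge tiles. They dispose of
unused edge tiles by rotating them, which {\sc Tetravex} forbids. We
instead supply every edge in both directions, the classical way to make a
graph Eulerian, so that the unused tiles form a single trail. The view of
a row as a trail can be found in \cite{EFW11}, and the use of an
unmatchable label to hold a tile in the top row comes from \cite{TW06}.

\begin{theorem}
{\sc Tetravex} is NP-complete.
\end{theorem}
\proof
A tiling is verified by $2n(n-1)$ comparisons, so the problem is in NP.
For hardness, we reduce from the NP-complete problem {\sc Hamiltonian
Path} \cite[problem GT39]{GJ79}: does a given simple undirected graph have
a path that visits every vertex exactly once? Let the graph have vertices
$1,\ldots,k$ and $m$ edges, and put $n=2k-1$. Write
\[
\vt{v} \;=\; \tile{1}{v}{0}{v}
\qquad\mbox{and}\qquad
[u,v] \;=\; \tile{0}{v}{0}{u}\;.
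\]
The puzzle has a \emph{vertex tile} $\vt{v}$ for each vertex $v$, two
\emph{edge tiles} $[u,v]$ and $[v,u]$ for each edge $uv$, and enough
\emph{fillers} $[1,1]$ to bring the total to $n^2$. This is possible since
$k+2m\le k^2\le n^2$, and it takes polynomial time.

Suppose $v_1,\ldots,v_k$ is a Hamiltonian path. Lay out a horizontal strip
that follows the path and then comes back:
\[
\underbrace{\vt{v_1}\,[v_1,v_2]\,\vt{v_2}\cdots
[v_{k-1},v_k]\,\vt{v_k}}_{n\ \mathrm{tiles}}\;
[v_k,v_{k-1}]\cdots[v_2,v_1].
\]
Every vertex $u$ is the right label of one of the last $k$ tiles; call
that tile $t_u$. For each edge $uv$ not on the path, with $u<v$, insert
the pair $[u,v]\,[v,u]$ just after $t_u$. Insert the fillers just after
$t_1$. Each insertion begins and ends with the label at which it is made,
so the strip still matches. It now holds all $n^2$ tiles, and its first
$n$ tiles are unchanged. Cut it into $n$ rows of length $n$ and stack them
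with the first on top. All the vertex tiles are in the top row, so rows
meet only in sides labelled $0$. This is a tiling.

Conversely, suppose there is a tiling. No tile has bottom label $1$, so
all $k$ vertex tiles are in the top row. No two of them match side by
side, and the row has only $2k-1$ cells, so they occupy cells
$1,3,\ldots,2k-1$. The tile between consecutive vertex tiles $\vt{u}$ and
$\vt{v}$ is $[u,v]$. As $u\ne v$, it is not a filler, so $uv$ is an edge.
The top row therefore lists a Hamiltonian path.
\qed

\medskip

For example, a triangle with the path $1,2,3$ gives the following two
rows, with three rows of fillers beneath them:
\[
\begin{array}{c}
\tile{1}{1}{0}{1}\ \tile{0}{2}{0}{1}\ \tile{1}{2}{0}{2}\
\tile{0}{3}{0}{2}\ \tile{1}{3}{0}{3}\\[14pt]
\tile{0}{1}{0}{3}\ \tile{0}{3}{0}{1}\ \tile{0}{2}{0}{3}\
\tile{0}{1}{0}{2}\ \tile{0}{1}{0}{1}
\end{array}
\]

We close with three observations on variants that Takenaga and Walsh
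mention after their theorem. None is needed for the proof above. First,
the same idea works when opposite borders of the board must match. Here we
reduce from {\sc Hamiltonian Cycle} in cubic graphs, which is NP-complete
\cite{GJT76}, and put $n=2k$. Take the vertex and edge tiles, $k$ copies
of $[v,v]$ for each vertex $v$, and $k$ copies of each of
\[
\tile{0}{-2}{1}{-1}\qquad\mbox{and}\qquad\tile{0}{-1}{0}{-2}\;,
\]
and make up the total with fillers. In any tiling, the $n$ tiles with
negative labels fill one row, the two kinds alternating. The vertex tiles
then occupy alternate cells of the row beneath, which therefore lists a
Hamiltonian cycle. Conversely, a Hamiltonian cycle gives these two rows. A
third row follows the cycle backwards, with $[v,v]$ in place of $\vt{v}$.
The edges off the cycle form a perfect matching, and each such edge $uv$
gets the row $[u,v]\,[v,v]^{k-1}\,[v,u]\,[u,u]^{k-1}$. This makes
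$3+k/2\le n$ rows, and the fillers occupy the rest.

Second, the theorem extends to any fixed dimension $d\ge3$. Turn each tile
in its proof into a $d$-dimensional cube whose new faces are labelled $0$.
Add $n^d-n^2$ cubes with $-1$ on the top, bottom, left and right faces and
$0$ on the others. A plane of cells parallel to the original board cannot
mix added cubes with original ones, and different planes meet only in
faces labelled $0$. So there is a solution exactly when the original cubes
tile one plane.

Finally, our reduction uses $k+1$ labels, and Takenaga and Walsh ask
whether a constant number would do. With the tiles listed one by one, it
would not, unless ${\rm P}={\rm NP}$. Given a puzzle with at most $c$
labels, rename them as numbers from $1$ to $c$ and sort the tiles. For
each $n$ there are at most $(n^2+1)^{c^4}$ possible results. For fixed
$c$, the problem thus reduces to a sparse language, that is, one with
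polynomially many words of each length. By Mahaney's theorem \cite{Mah82},
no sparse language is NP-hard under polynomial-time many-one reductions
unless ${\rm P}={\rm NP}$. Aichholzer et al.\ \cite{AGK26} use the same
counting argument for rotatable tiles with two labels. We do not know
whether {\sc Tetravex} with $c$ labels is in P for every fixed $c$.

\end{document}
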